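# LARGE CONTEXT SCALE MAKES PRE-LAYERNORM TRANSFORMERS FIRST-ORDER METHODS: THE OPTIMAL SCALE-UNIFORM RISK IN NOISY LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Newton–Schulz iteration approximates ridge regression with an error bound independent of context scale, whereas Transformers trained for in-context regression deteriorate as the scale grows. We ask whether any choice of weights could have given the Transformer the same guarantee. For the pre-LayerNorm softmax architecture, we determine the best possible guarantee in high dimension $d$. With $L$ layers, unlimited width and between three and $o(d)$ heads, the minimax risk uniform in scale is exactly that of the best $2L$-step gradient method. The required depth therefore grows as the square root of the condition number, where Newton–Schulz needs only its logarithm. On a bounded range of scales, two layers and one head give arbitrary accuracy, and one additional LayerNorm after the embedding extends this to all scales.

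## 1 INTRODUCTION

A Transformer reused for statistical inference will meet data on scales absent from its pretraining. Linear regression lets us study this precisely. With a standard Gaussian coefficient $\beta\in\mathbb R^d$ and unit noise, the optimal prediction at a query $x_\star$ from a context $(X,y)$ is, at every scale,

$$f_R=x_\star^\top w_R,\qquad w_R=(X^\top X+I_d)^{-1}X^\top y. \tag{1}$$

Anonymous (2027) studies the dilation $X=\sqrt t\,X_0$ of a design whose Gram matrix has condition number $\kappa$. Their Theorem 1 bounds the relative risk of $K$ Newton–Schulz updates by

$$\exp\!\big[-2^{K+1}/(\sqrt d\,\kappa^2)\big]\qquad\text{for all }t\ge1. \tag{2}$$

Their trained Transformer, by contrast, becomes worse than the zero predictor at large scale. Widening its training range helps at large scales but costs accuracy at small ones.

This comparison concerns particular trained weights. It leaves open what the architecture allows: **what is the smallest risk that a pre-LayerNorm Transformer can guarantee at all scales simultaneously?** We prove the following.

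- **Large scale stops all computation in the context tokens.** Only the target token continues to change. Consequently, in any dimension, a model that is exactly invariant to context rotations does no better than the zero predictor in the limit.
- **Each layer is worth exactly two gradient steps.** For a given Gram spectrum, the minimax risk in high dimension is the Christoffel function of degree $2L$ at zero. Three heads attain it. Neither width nor $o(d)$ further heads improves it.
- **No weights match inverse iteration.** Once $d\ge2500HL^2$, every model with $H$ heads has limiting risk at least $\frac17\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{4L}$ on some design of condition number at most $\kappa$.
- **One LayerNorm removes the obstruction.** If the embedding is normalised before it enters the residual stream, two layers and one head give arbitrary accuracy at all scales.

### 1.1 Related Work

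Fu et al. (2024) and Giannou et al. (2024) construct Transformers that run Newton–Schulz iteration. The closest lower bounds are those of Gatmiry et al. (2024), for linear or ReLU attention without feedforward maps or normalisation. They obtain depth $\Omega(\log\kappa)$ for general weights. They obtain $\Omega(\sqrt\kappa)$, with a matching Chebyshev construction, when the weights are constrained not to update the covariates. We impose no weight constraint, allow softmax and arbitrarily wide feedforward maps, and identify the optimal risk itself.

Naim et al. (2025) show that a final normalisation bounds the output, and analyse large queries. Here the law of the target stays fixed, and the lower bounds also hold without the final normalisation. It is known that a large residual stream makes pre-LayerNorm blocks act almost as the identity (Sun et al., 2025), and that residual connections disturb scale invariance (Santos-Escriche et al., 2026). We determine the resulting cost for regression.

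Square-root lower bounds are known for algorithms using matrix–vector products (Nemirovski & Yudin, 1983; Braverman et al., 2020; Chewi et al., 2023; Dereziński et al., 2026). They do not cover a softmax head, which can reweight examples nonlinearly or retrieve a single one, after normalising them by a learned quadratic form. From the last two works we take the idea of reducing an adaptive algorithm to the Gram matrix of Krylov vectors.

## 2 SET-UP

### 2.1 Contexts

We use the regression law of Anonymous (2027). Fix $X_0\in\mathbb R^{n\times d}$ of full column rank with no zero row, and put $G=X_0^\top X_0$. For $t\ge1$,

$$X=\sqrt t\,X_0,\qquad y=X\beta+\varepsilon,\qquad x_\star=au,$$

where $\beta,\varepsilon,u$ are standard Gaussian, $\log_2a$ is uniform on $[-1,1]$, and all four are independent. The condition number of a design means that of $G$.

Let $\mathcal D_d(\mu)$ be the set of designs with unit rows for which $G$ has empirical eigenvalue distribution $\mu$. They all have $n=d\int\lambda\,d\mu$ rows. Section 3.2 explains why we fix the row norms.

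### 2.2 Transformer

Context tokens $[x_i,y_i,0]$ and the target token $[x_\star,0,1]$ share an affine embedding, with no positional information. There are $L$ pre-LayerNorm residual blocks, each with $H$ softmax heads and a two-layer GELU feedforward map. Only context tokens supply keys and values. A final LayerNorm and affine readout give the prediction $f_\theta$. All LayerNorms use the same $\epsilon_{\rm LN}>0$.

We write $\mathcal T(d,H,L)$ for the set of these models, over all residual widths, feedforward widths and finite weights.

### 2.3 Evaluation

Define

$$R_\theta(X_0,t)=\frac{\mathbb E(f_\theta-f_R)^2}{\mathbb Ef_R^2},\qquad R^\infty_\theta(X_0)=\liminf_{t\to\infty}R_\theta(X_0,t).$$

The best scale-uniform guarantee for a model tuned to the spectrum $\mu$ is

$$\mathcal R(\mu;d,H,L)=\inf_{\theta\in\mathcal T(d,H,L)}\ \sup_{X_0\in\mathcal D_d(\mu)}\ \sup_{t\ge1}R_\theta(X_0,t).$$

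We compare it with the Christoffel function at zero,

$$C_k(\mu)=\min\Big\{\int\varphi^2\,d\mu:\ \varphi\text{ a polynomial},\ \deg\varphi\le k,\ \varphi(0)=1\Big\}.$$

On noiseless data, $k$ gradient steps from zero leave the error $\varphi(G)\beta$ for such a polynomial. Thus $C_k(\mu)$ is the relative risk of the best $k$-step gradient method tuned to $\mu$.

## 3 WHAT DOES A TRANSFORMER COMPUTE AT LARGE SCALE?

### 3.1 The context stops changing

Write $z_i=(x_i,y_i)$. Let $E$ be the linear part of the context embedding followed by subtraction of the coordinate mean, and put $\|z\|_E=\|Ez\|_2$. Let $\Omega$ be the open set of matrices $Z=[X\ \ y]$ whose rows all satisfy $\|z_i\|_E>0$. For $Z\in\Omega$ define

$$\mathcal O_Z(q)=\frac{\sum_ie^{q^\top\hat z_i}\,\hat z_i}{\sum_ie^{q^\top\hat z_i}},\qquad \hat z_i=\frac{z_i}{\|z_i\|_E}.$$

**Lemma 1** *For $Z\in\Omega$ and any $Z'$, the limit $F_\theta(Z,x_\star)=\lim_{t\to\infty}f_\theta(\sqrt t\,Z+Z',x_\star)$ exists and does not depend on $Z'$. It is computed by $L$ rounds of $H$ calls to $\mathcal O_Z$. The arguments of the calls and the final output are continuous functions, determined by $\theta$, of $x_\star$ and the answers from earlier rounds.*

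Appendix A proves the results of this section.

If $\|(0,1)\|_E=0$, the model ignores the responses and has risk at least one at every scale. All our lower bounds then hold trivially, so we exclude this case when proving them. Otherwise $Z=[X_0\ \ X_0\beta]$ lies in $\Omega$ almost surely. Since $f_\theta$ is bounded and $\mathbb E\|w_R-\beta\|_2^2=\operatorname{tr}(I+tG)^{-1}\to0$,

$$R_\theta^\infty(X_0)=\frac{\mathbb E\big(F_\theta(Z,x_\star)-x_\star^\top\beta\big)^2}{d\,\mathbb Ea^2}. \tag{3}$$

Without the final LayerNorm, $f_\theta$ is a bounded function plus an affine function of $x_\star$, and Eq. (3) still holds.

### 3.2 Context rotations and row norms

Anonymous (2027) finds that sensitivity to context rotations survives an explicit training penalty. In fact, removing it completely is incompatible with useful prediction at large scale.

**Proposition 1** *Let $\theta\in\mathcal T(d,H,L)$, with $d,H,L$ arbitrary.*

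*(a) Suppose $n\ge2$ and $f_\theta(AX,Ay,x_\star)=f_\theta(X,y,x_\star)$ for all $A\in O(n)$ and all prompts. Then $R^\infty_\theta(X_0)\ge1$ for every design with $n$ rows.*

*(b) If the number and norms of the rows are unrestricted, then $\sup\{R^\infty_\theta(X_0):G=I_d\}\ge1-1/d$.*

Part (b) holds because LayerNorm discards the relative sizes of the examples. We use unit rows to rule out this simple cause of failure.

## 4 THE OPTIMAL SCALE-UNIFORM RISK

### 4.1 A fixed spectrum

Call a finitely supported law $\mu$ on $(0,\infty)$ *admissible* if its masses are rational and either its atoms are integers or it is symmetric about $1$. Rescaling $\mu$ does not change $C_k(\mu)$, and rescaled admissible laws are weakly dense among all laws on $(0,\infty)$.

**Theorem 1** *(a) If $H\ge3$ and $\mathcal D_d(\mu)$ is nonempty, then $\mathcal R(\mu;d,H,L)\le C_{2L}(\mu)$.*

*(b) Fix $L$ and an admissible $\mu$. There is an integer $d_0$ such that, as $d\to\infty$ through multiples of $d_0$ with $3\le H=o(d)$,*

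$$\mathcal R(\mu;d,H,L)\longrightarrow C_{2L}(\mu).$$

*The same limit holds with $R^\infty_\theta$ in place of $\sup_tR_\theta$.*

Appendix B proves the lower bound and Appendix C the upper bound. The degree is $2L$ because the target token can build two Krylov sequences at once, one from the responses and one from the query, and then take their inner products. The theorem says that hard attention, additional heads and arbitrary computation in the target token achieve nothing more in the worst case.

### 4.2 Comparison with inverse iteration

There is also a bound in finite dimension. Let $T_k$ be the Chebyshev polynomial of degree $k$.

**Theorem 2** *Let $\kappa>1$ and $d\ge2500HL^2$. For every $\theta\in\mathcal T(d,H,L)$ there is a square design with unit rows and condition number at most $\kappa$ such that*

$$R^\infty_\theta(X_0)\ \ge\ \frac17\,T_{2L}\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2}\ \ge\ \frac17\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{4L}.$$

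*Its spectrum depends only on $d$, $L$ and $\kappa$.*

See Appendix B.2 for the proof. Every spectrum of condition number at most $\kappa$ has $C_{2L}(\mu)\le T_{2L}(\frac{\kappa+1}{\kappa-1})^{-2}$. By Theorem 1(a), the first bound is therefore tight within a factor of seven for models with $H\ge3$ tuned to the spectrum.

A scale-uniform risk of $\eta$ on all unit-row designs of condition number at most $\kappa$ thus requires

$$L\ge\min\Big\{\frac{\sqrt\kappa-1}{8}\log\frac1{7\eta},\ \frac1{50}\sqrt{\frac dH}\Big\}.$$

For example, take $\kappa=d$. By Eq. (2), $\lceil\frac52\log_2d\rceil+2$ Newton–Schulz updates give risk below $0.01$ at all scales. Every four-head Transformer with at most $\sqrt d/100$ layers has limiting risk above $1/8$ on some such design, whatever its width.

### 4.3 Removing the obstruction

**Theorem 3** *Fix $n\ge d$ and $\lambda_-,\eta>0$. In each of the following cases, a single model has risk at most $\eta$ on all $n\times d$ designs with unit rows and $G\succeq\lambda_-I$:*

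*(a) for $1\le t\le t_{\max}$, with any fixed $t_{\max}<\infty$, using $L=2$ and $H=1$;*

*(b) for all $t\ge1$, using $L=2$, $H=1$ and one additional LayerNorm directly after the embedding;*

*(c) for all $t\ge1$, using the unmodified architecture with $(H-1)L\ge d$.*

Appendix C.3 gives the constructions. Part (a) is a standard pooling argument (Zaheer et al., 2017), included because it shows that the lower bounds are caused by scale. Part (c) shows that the condition $H=o(d)$ in Theorem 1 cannot be relaxed to $H=O(d)$.

## 5 DISCUSSION

Anonymous (2027) contrasts polynomial computations, whose risk diverges with scale if they are ever useful, with normalised inverse iteration, which converges quickly at all scales. The best pre-LayerNorm Transformer lies between the two. Normalising the inputs of its sublayers prevents divergence. Leaving its residual stream unnormalised prevents it from transforming large context tokens, and so limits it to first-order rates. Theorem 3(b) suggests an intervention to test in training.

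The results have limits. The lower bounds in Section 4 give no numerical information for the trained model with $d=40$, although Section 3 applies to it. The hard designs depend on the model's embedding, and we do not prove the same bounds for Gaussian designs. The scale at which the limit is approached depends on the weights, as Theorem 3(a) shows it must. The constructions use large widths and weights. We also leave open whether $HL^2$ in Theorem 2 can be replaced by $HL$.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It reports no experiments.

## A THE LARGE-SCALE LIMIT

**Proof of Lemma 1.** LayerNorm outputs lie in a compact set, and attention takes convex combinations. Each sublayer therefore adds a vector whose norm is bounded in terms of $\theta$ alone. So at every sublayer the centred state of context token $i$ is $\sqrt t\,Ez_i+O(1)$.

If the residual width is $D$, the normalised state converges to $\sqrt D\,E\hat z_i$ before gain and shift. Every key and value thus converges to an affine function of $\hat z_i$.

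The initial target state does not depend on $t$, so by induction over sublayers the target state converges. In the limit, the logits of a head are $q^\top\hat z_i$ plus a term independent of $i$, with $q$ continuous in the target state. The head's output is then affine in $\mathcal O_Z(q)$. All other operations act continuously on the target state alone. ∎

**Proof of Proposition 1.** (a) Fix the query and write $F(Z)=F_\theta(Z,x_\star)$. By Lemma 1, $F$ is continuous on $\Omega$ and unchanged by positive rescaling of individual rows. By hypothesis, $F(AZ)=F(Z)$ whenever $Z,AZ\in\Omega$.

Choose $A\in O(n)$ with first column $\mathbf 1/\sqrt n$. As $\delta\downarrow0$,

$$A\operatorname{diag}(1,\delta,\dots,\delta)Z\longrightarrow\mathbf 1z_1^\top/\sqrt n\in\Omega.$$

Hence $F(Z)=F(\mathbf 1z_1^\top)$, and in the same way $F(Z)=F(\mathbf 1z_2^\top)$. The two rows can be chosen independently, so $F$ is constant on $\Omega$. Eq. (3) gives the claim.

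(b) Take the rows $e_2,\dots,e_d$ together with $N$ copies of $e_1/\sqrt N$, so that $G=I_d$. As $N\to\infty$, $\mathcal O_Z(q)$ tends to $(e_1,\beta_1)/\|(e_1,\beta_1)\|_E$, locally uniformly in $q$. Thus $F_\theta$ tends to a function of $(\beta_1,x_\star)$. By dominated convergence, Eq. (3) tends to a value of at least $1-1/d$. ∎

## B PROOFS OF THE LOWER BOUNDS

### B.1 Designs built from projections

Let $P_1,\dots,P_g$ be orthogonal projections on $\mathbb R^{d_0}$, where $d_0=Np$. Assume that they are block diagonal, with $p\times p$ blocks $P_\alpha^{(s)}$ for $s=1,\dots,N$, and that $S=\sum_\alpha P_\alpha$ is invertible.

A *word* $w$ of length $|w|$ is a product of $|w|$ of these projections, the empty word being $I$. Put

$$\mathcal W=\operatorname{span}\{w:1\le|w|\le2L\},\qquad \rho=\frac1{d_0}\min_{W\in\mathcal W}\|I-W\|_F^2\in[0,1].$$

**Proposition 2** *Let $m=p(g+1)HL+2p+3$ and suppose $r=\lfloor d/d_0\rfloor\ge m$. For every $\theta\in\mathcal T(d,H,L)$ there is a design with unit rows and Gram matrix similar to $(S\otimes I_r)\oplus I_{d-d_0r}$ such that*

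$$R_\theta^\infty(X_0)\ge\rho\,\frac{d_0r}{d}\Big(1-\frac mr\log_2\frac{4r}m\Big).$$

**Proof.** We construct a random design whose normalisers reveal nothing beyond the responses. We then show that the prediction depends only on certain inner products, and bound the uncertainty they leave.

*Step 1: subspaces on which the learned norm is round.* A quadratic form on a Euclidean space of dimension $M$ is a multiple of $\|x\|_2^2$ on some subspace of dimension $\lceil M/2\rceil$. This is a classical step towards Dvoretzky's theorem (Matoušek, 2002, Chapter 14). To prove it, pair the $i$th largest and $i$th smallest eigenvalues, and choose in each resulting plane a unit vector on which the form equals a fixed median eigenvalue. Add the middle eigenvector if $M$ is odd. These vectors are orthogonal for both forms, so their span has the required property.

Write

$$\|(x,y)\|_E^2=x^\top Bx+2y\,v^\top x+\chi_0y^2.$$

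Start with any subspace of $\mathbb R^d$ of dimension $d_0r$. Suppose its unused part has dimension $d_0r'$. Applying the fact above to the intersection of this part with $v^\perp$ gives a round subspace of dimension $d_0\lfloor r'/2\rfloor$, because $\lceil(d_0r'-1)/2\rceil\ge d_0\lfloor r'/2\rfloor$. Remove it and continue in its orthogonal complement. After $J=\lceil\log_2(r/m)\rceil$ steps, $r'=\lceil r/2^J\rceil\le m$.

Keep only the removed subspaces of dimension greater than $d_0m$. We obtain mutually orthogonal subspaces $\mathcal K_j$, $j\ge1$, of dimensions $d_0r_j$ with $r_j>m$, such that

$$\|(x,y)\|_E^2=\chi_j\|x\|_2^2+\chi_0y^2\qquad(x\in\mathcal K_j), \tag{4}$$

$$\sum_{j\ge1}(r_j-m)\ge r-m-Jm\ge r-m\log_2(4r/m). \tag{5}$$

Let $\mathcal K_0$ be the orthogonal complement of their sum in $\mathbb R^d$, and put $r_0=r-\sum_{j\ge1}r_j$.

*Step 2: the design.* In $\mathcal K_0$, fix unit rows with Gram matrix $(S\otimes I_{r_0})\oplus I_{d-d_0r}$. Orthonormal bases of the ranges of the $P_\alpha\otimes I_{r_0}$, together with a basis of the last summand, will do.

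For $j\ge1$, let $\mathcal V_j=\mathbb R^{d_0\times r_j}$ with the Frobenius inner product, on which $P_\alpha$ acts by left multiplication. Draw independent Haar isometric isomorphisms

$$O_j:\mathcal V_j\to\mathcal K_j,\qquad U_{j\alpha}:P_\alpha\mathcal V_j\to\mathbb R^{n_{j\alpha}},\qquad n_{j\alpha}=\dim P_\alpha\mathcal V_j.$$

Add to the design the rows of

$$X_{j\alpha}=U_{j\alpha}P_\alpha O_j^\top,$$

where $O_j^\top$ vanishes on $\mathcal K_j^\perp$. Each $X_{j\alpha}$ has orthonormal rows lying in $\mathcal K_j$, and $\sum_\alpha X_{j\alpha}^\top X_{j\alpha}=O_jSO_j^\top$. Every realisation therefore has unit rows and the required spectrum.

Put $u_j=O_j^\top u$ and $\beta_j=O_j^\top\beta$. These are independent standard Gaussian matrices, independent of the isometries. With $u_0,\beta_0$ the components in $\mathcal K_0$,

$$u^\top\beta=u_0^\top\beta_0+\sum_{j\ge1}\langle u_j,\beta_j\rangle.$$

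*Step 3: reduction to inner products.* Let $k=(g+1)HL$, and draw further independent standard Gaussians $\xi_{j1},\dots,\xi_{jk}\in\mathcal V_j$. Let $\mathcal G_{j\ell}$ be the list

$$wu_j,\ \ w\xi_{ji}\quad(0\le|w|\le\ell,\ 1\le i\le k),\qquad w\beta_j\quad(1\le|w|\le\ell).$$

We claim that the joint law of $(F_\theta,a,u^\top\beta)$ can be realised with $F_\theta$ a measurable function of the Gram matrices of the lists $\mathcal G_{jL}$ and of auxiliary variables. The auxiliary variables include $a,u_0,\beta_0$ and are independent of all $u_j,\beta_j,\xi_{ji}$ with $j\ge1$.

We sample each isometry only as it is used, a standard device (Lu, 2021). Suppose adaptive forward and inverse evaluations have determined a Haar isometry $\Phi$ on a subspace $\mathcal A$, with orthogonal projection $\Pi$. Composing $\Phi$ with an orthogonal map that fixes $\mathcal A$ pointwise leaves this history unchanged. By induction over the evaluations, the restriction of $\Phi$ to $\mathcal A^\perp$ is conditionally Haar onto $(\Phi\mathcal A)^\perp$, independently for the different isometries. A new value can therefore be sampled as

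$$\Phi x=\Phi\Pi x+\|x-\Pi x\|\,\xi^\perp/\|\xi^\perp\|,$$

where $\xi^\perp$ is a fresh standard Gaussian projected onto $(\Phi\mathcal A)^\perp$. The last term is omitted if $x\in\mathcal A$. Inverse evaluations are symmetric.

Forward evaluations use auxiliary Gaussians. An inverse evaluation of $O_j$ uses an unused $\xi_{ji}$. An inverse evaluation of $U_{j\alpha}$ uses $P_\alpha\xi_{ji}$ for an unused $\xi_{ji}$.

Store vectors of $\mathbb R^d$ and $\mathbb R^{n_{j\alpha}}$ explicitly, and vectors of $\mathcal V_j$ as coefficients on the list $\mathcal G_{jL}$. The sampling rule needs only linear combinations and inner products, so the Gram matrices suffice to carry it out.

First evaluate $O_ju_j$, which gives the query, and $U_{j\alpha}P_\alpha\beta_j$, which gives the responses $y=X_0\beta$. By Eq. (4), every normaliser $\|z_i\|_E$ is now known. The rows in $\mathcal K_0$ are known explicitly throughout.

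Before round $\ell$ of Lemma 1 we maintain two inclusions: the known domain of $O_j$ lies in $\operatorname{span}\mathcal G_{j,\ell-1}$, and that of $U_{j\alpha}$ lies in $\operatorname{span}\mathcal G_{j\ell}$. Both hold for $\ell=1$. The round is carried out in three stages.

1. For all $H$ arguments $q=(q_x,q_y)$, evaluate $\tilde q_j=O_j^\top q_x$. These vectors lie in $\operatorname{span}\mathcal G_{j,\ell-1}$.
2. Form $P_\alpha\tilde q_j\in\operatorname{span}\mathcal G_{j\ell}$ by prefixing a letter to each word, and evaluate $U_{j\alpha}$ on it. This gives $X_0q_x$, and hence all the logits. The vector $\omega$ for which $\mathcal O_Z(q)=(X_0^\top\omega,\,y^\top\omega)$ is then known: $\omega_i$ is the $i$th softmax weight divided by $\|z_i\|_E$.
3. Evaluate $X_{j\alpha}^\top\omega_{j\alpha}=O_j(U_{j\alpha}^{-1}\omega_{j\alpha})$, where $\omega_{j\alpha}$ is the corresponding block of $\omega$. The intermediate vector lies in $\operatorname{span}\mathcal G_{j\ell}$.

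This answers the calls and preserves both inclusions. Each call uses at most $g+1$ of the $\xi_{ji}$ for each $j$, so the claim follows.

*Step 4: the remaining variance.* Split each matrix in $\mathcal V_j$ into $N$ groups of $p$ rows, indexed by $s$. For each $(j,s)$, the rows of $\xi_{j1}^{(s)},\dots,\xi_{jk}^{(s)}$ almost surely span a subspace of $\mathbb R^{r_j}$ of dimension $kp$. Condition on the auxiliary variables, on all $\xi_{ji}$, and on the components of the rows of $u_j^{(s)}$ and $\beta_j^{(s)}$ in these subspaces.

The remaining components of these $2p$ rows have Gram matrices $W_{js}$, which are independent Wishart matrices with $r_j-kp$ degrees of freedom. Their densities on the positive definite cone are proportional to

$$\det(W)^{(\nu_j-1)/2}e^{-\operatorname{tr}W/2},\qquad \nu_j=r_j-kp-2p=r_j-m+3>3.$$

Let $Y_{js}$ be the upper right $p\times p$ block of $W_{js}$. The only inner products within $\mathcal G_{jL}$ that depend on these blocks are

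$$\langle wu_j,w'\beta_j\rangle=\text{const}+\sum_s\big\langle(w^\top w')^{(s)},Y_{js}\big\rangle,$$

and here $w^\top w'\in\mathcal W$. Also $u^\top\beta=\text{const}+\sum_{j,s}\operatorname{tr}Y_{js}$.

Let $\Delta$ be the projection of $I$ onto $\mathcal W^\perp$. It is block diagonal, and $\operatorname{tr}\Delta=\|\Delta\|_F^2=d_0\rho$. Consider the translations

$$Y_{js}\longmapsto Y_{js}+\tau(r_j-m)\Delta^{(s)},\qquad\tau\in\mathbb R,$$

keeping each $W_{js}$ symmetric. They leave $F_\theta$ unchanged and increase $u^\top\beta$ at the rate

$$V=d_0\rho\sum_{j\ge1}(r_j-m).$$

We may assume $V>0$, since otherwise Eq. (5) makes the proposition trivial. The derivative of the joint log density along these translations is

$$\sigma=\sum_{j,s}(r_j-m)(\nu_j-1)\big\langle\Delta^{(s)},(W_{js}^{-1})_{12}\big\rangle,$$

where the subscript $12$ denotes the upper right block.

The entries above the diagonal of $W_{js}^{-1}$ are centred and uncorrelated, with variance $[\nu_j(\nu_j-1)(\nu_j-3)]^{-1}$ (von Rosen, 1988). Since $\nu_j-3=r_j-m$,

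$$\mathbb E\sigma^2=d_0\rho\sum_{j\ge1}(r_j-m)\frac{\nu_j-1}{\nu_j}\le V.$$

On each line of translation, the density is supported on a bounded interval and vanishes at its ends. Integration by parts along these lines gives $\mathbb E[(F_\theta/a-u^\top\beta)\sigma]=V$. By Cauchy–Schwarz, as in the Cramér–Rao inequality,

$$\mathbb E(F_\theta/a-u^\top\beta)^2\ge V.$$

Multiply by $a^2$ and remove the conditioning. By Eq. (3), the average of $R^\infty_\theta(X_0)$ over the isometries is at least $V/d$. Some realisation does at least as badly, and Eq. (5) completes the proof. ∎

### B.2 Choosing the projections

**Lemma 2** *For every admissible $\mu$ there are projections as above such that $S$ has spectral law $\mu$ and $\rho\ge C_{2L}(\mu)$. If $\mu$ is the uniform law on a list of $N$ pairs $1\pm c_s$ with $0\le c_s<1$, we can take $p=g=2$ and $d_0=2N$.*

**Proof.** Suppose first that the atoms are integers. Let $g$ be the largest atom and let $p=1$. Choose a list of subsets $I_1,\dots,I_N$ of $\{1,\dots,g\}$ in which each subset of size $\lambda$ has frequency $\mu(\{\lambda\})/\binom g\lambda$. Put $P_\alpha^{(s)}=\mathbf 1[\alpha\in I_s]$. Then $S=\operatorname{diag}(|I_s|)$ has spectral law $\mu$.

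We use the symmetrisation of Minsky & Papert (1969). The diagonal entries of a word with $i\ge1$ distinct letters average to $\binom\lambda i/\binom gi$ over the subsets of size $\lambda$. This is a polynomial in $\lambda$ of degree $i$ that vanishes at zero. For $W\in\mathcal W$, the corresponding average for $I-W$ is therefore $\varphi(\lambda)$, with $\deg\varphi\le2L$ and $\varphi(0)=1$. Jensen's inequality gives $\|I-W\|_F^2/d_0\ge\int\varphi^2d\mu$.

For a symmetric law we use two groups of examples, as in lower bounds for distributed optimisation (Arjevani & Shamir, 2015). In block $s$, let $P_1^{(s)},P_2^{(s)}$ project onto unit vectors $v_1,v_2\in\mathbb R^2$ with $v_1^\top v_2=c_s$. Their sum has unit eigenvectors $e_\pm\propto v_1\pm v_2$ and eigenvalues $\lambda=1\pm c_s$.

Every nonempty word reduces to an alternating one, of some length $i\ge1$. In this block it equals $c_s^{i-1}v_\alpha v_{\alpha'}^\top$, with $\alpha=\alpha'$ exactly when $i$ is odd. Since $e_\pm^\top v_1=\sqrt{\lambda/2}$ and $e_\pm^\top v_2=\pm\sqrt{\lambda/2}$,

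$$e_\pm^\top w^{(s)}e_\pm=\tfrac12\lambda(\lambda-1)^{i-1}.$$

In this eigenbasis, the diagonal entries of $I-W$ are again the values of a single polynomial $\varphi$ with $\deg\varphi\le2L$ and $\varphi(0)=1$. Dropping the other entries proves the bound. ∎

**Proof of Theorem 1(b).** Apply Proposition 2 to the projections of Lemma 2, with $d=d_0r$. The resulting design belongs to $\mathcal D_d(\mu)$. Since $m/r=O(H/d)\to0$, its limiting risk is at least $(1-o(1))C_{2L}(\mu)$, uniformly in $\theta$. The matching upper bound is part (a), proved in Appendix C.2. ∎

**Proof of Theorem 2.** Put $c=(\kappa-1)/(\kappa+1)$ and $T=T_{2L}(1/c)$. For $0\le i\le2L$ let $\lambda_i=1-c\cos(i\pi/2L)$.

Lagrange interpolation gives $\varphi(0)=\sum_i\ell_i\varphi(\lambda_i)$ whenever $\deg\varphi\le2L$, where $\ell_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$ has sign $(-1)^i$. Applying this to $T_{2L}((1-\lambda)/c)$ shows that $\sum_i|\ell_i|=T$.

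For each $i$, take $\lceil(2L+1)|\ell_i|/T\rceil$ copies of the pair $1\pm|\lambda_i-1|$. There are $N\le2(2L+1)$ pairs in total, so the resulting law satisfies $\mu(\{\lambda_i\})\ge|\ell_i|/(4T)$. If $\deg\varphi\le2L$ and $\varphi(0)=1$, Cauchy–Schwarz gives

$$1\le T\sum_i|\ell_i|\varphi(\lambda_i)^2\le4T^2\int\varphi^2d\mu.$$

Lemma 2 now yields $\rho\ge1/(4T^2)$.

In Proposition 2 we have $d_0\le12L$ and $13\le m=6HL+7\le13HL$. The hypothesis on $d$ gives $r\ge16m\ge208$. Hence

$$\frac{d_0r}{d}\ge0.99,\qquad 1-\frac mr\log_2\frac{4r}{m}\ge\frac58,$$

and the limiting risk is at least $1/(7T^2)$.

The Gram matrix has trace $d$, so the design is square. Its eigenvalues lie in $[1-c,1+c]$, so its condition number is at most $\kappa$. Finally, $T\le\big((\sqrt\kappa+1)/(\sqrt\kappa-1)\big)^{2L}$. ∎

## C CONSTRUCTIONS

### C.1 From idealised programs to Transformers

Put $\tau=(1+t)^{-1/2}$, $\zeta=1/t=\tau^2/(1-\tau^2)$ and $b=X^\top y/t$, so that $w_R=(G+\zeta I)^{-1}b$. With $x_i^0$ the unit rows of $X_0$, let

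$$\bar z_i=\tau z_i=\sqrt{1-\tau^2}\,(x_i^0,\beta^\top x_i^0)+\tau(0,\varepsilon_i).$$

All these quantities extend continuously to $\tau=0$. Write $\bar z=\frac1n\sum_i\bar z_i$ and

$$\Gamma=\frac1n\sum_i\bar z_i\bar z_i^\top=\frac{1-\tau^2}n\begin{pmatrix}G&b\\b^\top&*\end{pmatrix}. \tag{6}$$

In a *program*, a token carries $(x,h)$, where $h$ consists of the response, a constant $1$ and workspace that is initially zero. Its *reading* is $(x,h)/\sqrt{1+\|x\|_2^2}$. The reading of a context token thus contains $\bar z_i$ and $\tau$. Each of the $L$ layers performs two steps, which write only to the workspace.

- The attention step supplies a linear function of the average context reading. It also supplies $(\Gamma-\bar z\bar z^\top)q$ for up to $H-1$ vectors $q$ that are linear in the token's reading.
- The feedforward step applies to each reading a function that is continuous on an open set containing all its possible inputs.

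The last feedforward step produces the prediction $f^*$ at the target.

**Lemma 3** *Let $X_0$ range over a compact set of $n\times d$ designs with unit rows, and $\tau$ over a compact subset of $[0,2^{-1/2}]$. Suppose a program is defined on this range and satisfies $|f^*|\le C\|x_\star\|_2(\|\beta\|_2+\|\varepsilon\|_2)$ for a constant $C$. Then models in $\mathcal T(d,H,L)$ approximate its relative risk arbitrarily well, uniformly over these $X_0$ and all $\tau>0$ in the range.*

**Proof.** Store a token in the residual stream as

$$c\,(x,\delta h,-x,-\delta h,0,\dots,0)\in\mathbb R^D,\qquad 2c^2/D=\epsilon_{\rm LN}.$$

The padding makes the head dimension as large as needed, and all updates are written to both copies. With suitable gains, LayerNorm supplies

$$(x,h)\big/\sqrt{1+\|x\|_2^2+\delta^2\|h\|_2^2}.$$

At $\delta=0$ this is the reading. For a context token it equals $\tau(x,h)/\sqrt{1+\delta^2\|\tau h\|_2^2}$. Once the sublayer maps are fixed in the coordinates $(x,h)$, all their inputs are therefore jointly continuous in $(\delta,\tau,X_0,\beta,\varepsilon,x_\star)$, including at $\delta=0$ and $\tau=0$. On a compact set of these variables, we may work at $\delta=0$ and choose a small positive $\delta$ last.

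One head with zero logits gives the required average, together with $\bar z$. A head with logits $\gamma q^\top\bar z_i$ and values $\bar z_i$ gives

$$\bar z+\gamma(\Gamma-\bar z\bar z^\top)q+O(\gamma^2),$$

uniformly on compact sets. The output projection subtracts $\bar z$ and divides by $\gamma$. This linearisation of softmax follows von Oswald et al. (2023). Two-layer GELU networks approximate continuous functions uniformly on compact sets (Leshno et al., 1993). Composing these approximations reproduces the program on any compact set.

It remains to control the output outside that set. Let $f_K$ be $f^*$ clipped to $[-K,K]$. Let the last feedforward map approximate $(f_K,\sqrt{K^2-f_K^2})$. Write $\Lambda$ times its output, denoted $v$, into two reserved coordinates and their negated copies, without the factor $\delta$. The final LayerNorm and readout can then return

$$Kv_1\big/\sqrt{1+\|x_\star\|_2^2+\delta^2\|h\|_2^2+\|v\|_2^2}.$$

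This is always bounded by $K$, and for large $\Lambda$ it approximates $f_K$ on the compact set.

First choose $K$ so that $\mathbb E(f^*-f_K)^2$ is uniformly small, using the growth bound. Next choose a compact set of $(\beta,\varepsilon,x_\star)$ whose complement has probability much smaller than $K^{-2}$. Then choose the approximations, $\Lambda$ and $\delta$, in that order. This makes $\mathbb E(f_\theta-f^*)^2$ uniformly small.

Since $\lambda_{\max}(G)\ge1$, we have $\mathbb Ef_R^2\ge\mathbb Ea^2/2$. The relative risks therefore converge uniformly. ∎

A feedforward step can undo the target's normalisation by dividing by its constant coordinate, and it can add back $\bar z\bar z^\top q$. So each layer can give the target $\tau$ and the products $\Gamma q$ for $H-1$ vectors $q$ linear in its state.

### C.2 Attaining the Christoffel function

**Proof of Theorem 1(a).** In the first layer take $q=(x_\star,0)$ and $q=(0,1)$. By Eq. (6), the target obtains $Gx_\star$ and $b$. Each later layer multiplies both vectors by $G$. After $L$ layers the target holds $G^ix_\star$ for $i\le L$ and $G^ib$ for $i\le L-1$. It can therefore compute $x_\star^\top G^ib$ for $0\le i\le2L-1$.

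Choose a minimiser $\varphi$ for $C_{2L}(\mu)$ as follows. If $\mu$ has at most $2L$ atoms, take the polynomial with simple zeros exactly at the atoms. Otherwise, first-order optimality gives

$$\int\varphi\,\psi\,\lambda\,d\mu=0\qquad\text{whenever }\deg\psi\le2L-1. \tag{7}$$

In this case $\varphi$ is the orthogonal polynomial of degree $2L$ for $\lambda\,d\mu$. Its zeros $\vartheta_i$ are positive. They are the nodes of a Gauss quadrature rule for $\lambda\,d\mu$, which has positive weights $\omega_i$ and is exact up to degree $4L-1$ (Golub & Meurant, 2010).

In both cases $\varphi(-\zeta)\ge1$, so

$$\psi_\zeta(\lambda)=\frac{1-\varphi(\lambda)/\varphi(-\zeta)}{\lambda+\zeta}$$

is a polynomial of degree at most $2L-1$ whose coefficients are continuous in $\zeta\in[0,1]$. The program outputs $f^*=x_\star^\top\psi_\zeta(G)b$, which satisfies the growth bound of Lemma 3.

Now $f_R-f^*=x_\star^\top\varphi(G)w_R/\varphi(-\zeta)$ and $\operatorname{Cov}(w_R)=G(G+\zeta I)^{-1}$. The relative risk of $f^*$ is thus

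$$\frac{A(\zeta)}{\int\lambda(\lambda+\zeta)^{-1}d\mu},\qquad A(\zeta)=\frac1{\varphi(-\zeta)^2}\int\frac{\lambda\,\varphi(\lambda)^2}{\lambda+\zeta}\,d\mu.$$

This vanishes in the first case. In the second case, put

$$Q(\zeta)=\int\lambda\,\psi_\zeta\,d\mu=\sum_i\frac{\omega_i}{\vartheta_i+\zeta}.$$

Substitute $\varphi/\varphi(-\zeta)=1-(\lambda+\zeta)\psi_\zeta$ for one factor in $A(\zeta)$, apply Eq. (7), and then substitute for the other factor. This gives

$$A(\zeta)=\int\frac{\lambda}{\lambda+\zeta}\,\frac{\varphi(\lambda)}{\varphi(-\zeta)}\,d\mu=\int\frac\lambda{\lambda+\zeta}\,d\mu-Q(\zeta).$$

The risk is therefore $A/(A+Q)$. Since $\varphi(-\zeta)=\prod_i(1+\zeta/\vartheta_i)$,

$$A(\zeta)\le\frac{A(0)}{\varphi(-\zeta)^2},\qquad Q(\zeta)\ge\frac{Q(0)}{\varphi(-\zeta)}.$$

So the risk is largest at $\zeta=0$, where it equals $C_{2L}(\mu)$. The set $\mathcal D_d(\mu)$ is compact, and Lemma 3 completes the proof. ∎

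### C.3 Arbitrary accuracy

**Proof of Theorem 3.** It suffices to deliver $\tau$ and the first $d$ columns of $\Gamma$ to the target. The last feedforward step can then evaluate $f_R=x_\star^\top(G+\zeta I)^{-1}b$. On $G\succeq\lambda_-I$, this is continuous and satisfies the growth bound of Lemma 3.

(a) The first feedforward step writes $\bar z_i\bar z_i^\top/\tau$ into the workspace of token $i$. This is continuous because $\tau\ge(1+t_{\max})^{-1/2}$. The token's reading now contains $\bar z_i\bar z_i^\top$, and averaging in the second layer gives $\Gamma$ and $\tau$.

(b) Give the additional LayerNorm gain $\sqrt{\epsilon_{\rm LN}}$ and zero shift. It preserves the storage format of Lemma 3, and at $\delta=0$ it replaces each token by its reading. Its output is continuous at $\delta=0$ and $\tau=0$, so the proof of Lemma 3 still applies.

A context token now starts from $(\bar z_i,\tau)$, and its subsequent normaliser is $\nu=\sqrt{2-\tau^2}$. The normaliser is a continuous function of the reading, since $\nu^2=2/(1+(\tau/\nu)^2)$. The first feedforward step writes $\nu\bar z_i\bar z_i^\top$ and $\nu\tau$, both of which are continuous at $\tau=0$. Averaging in the second layer again gives $\Gamma$ and $\tau$. The target recovers $x_\star$ by dividing by its constant coordinate.

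(c) Request $\Gamma(e_i,0)$ for $i=1,\dots,d$, at a rate of $H-1$ vectors per layer. ∎
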